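\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A Short Proof of the Convergence Rate of Distributed Learning\\ in Stochastic Non-cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Sheng, Peng and Wang showed that players who observe only noisy values of their own costs can learn the Nash equilibrium of a strongly monotone game. With about $n^{p}$ simultaneous perturbations in period $n$, the mean squared error $a_n$ is $O(n^{-\min\{1,(p+1)/2\}})$. We give a short, self-contained proof for the same algorithm and the whole range of parameters. It examines a single period, the one at which $ta_t$ is largest among $t\leq n$. The proof needs no third-order expansion, Bregman inequality, Chung's lemma, induction or case distinction in $p$. It also shows that Lipschitz gradients suffice in place of three continuous derivatives.
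\end{abstract}

\section{Introduction}\label{sec:intro}
In a non-cooperative game, every player tries to lower a cost that is also affected by the choices of the others. When players cannot communicate and see only noisy values of their own costs, they must find a Nash equilibrium by experiment. A natural method is to estimate gradients by simultaneous perturbation~\cite{spall} and then take projected gradient steps.

For strongly monotone games, Bravo, Leslie and Mertikopoulos~\cite{bravo} obtained mean squared error $O(n^{-1/3})$ with one evaluation per period. Li, Sheng, Peng and Wang~\cite[Theorem~3.5]{li} averaged about $n^p$ pairs of noisy evaluations in period $n$, and obtained $O(n^{-(p+1)/2})$ for $0\leq p\leq1$ and $O(n^{-1})$ for $p>1$. Their proof computes the bias and variance of the estimator from a third-order Taylor expansion and the law of total variance. It then quotes a Bregman inequality from~\cite{bravo}, derives one recursion for each range of $p$, and quotes Chung's lemma~\cite{chung} to solve them.

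Comparable rates are known for other estimators~\cite{dfr,tk22,tk23}. Drusvyatskiy, Fazel and Ratliff~\cite{dfr} introduce a smoothed game, prove that it is strongly monotone, and compare its equilibrium with the original one. Tatarenko and Kamgarpour~\cite{tk23} expand the pseudo-gradient to second order and apply Chung's lemma. That lemma can be replaced by an induction, as in~\cite{njls,bcz}; see~\cite{jiang} for a general non-asymptotic version.

This paper reproves the theorem of~\cite{li}, with three simplifications.
\begin{itemize}
\item No recursion is solved. Let $a_t$ be the mean squared error after period $t$. One step of the algorithm shows that $ta_t$ can rise only when $a_{t-1}$ is already of the desired size. Applying this where $ta_t$ is largest gives the rate for all $p$ at once.
\item The bias is bounded only by $O(h)$, where $h$ is the perturbation radius, and the mean value theorem gives this. The bound is enough because the bias enters the error through its square.
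\item The second moment of a difference quotient is bounded by the size of its two terms. No cancellation or independence between them is used.
\end{itemize}

The last two devices are borrowed. Absorbing the bias into a square is standard in zeroth-order optimization~\cite{pt,apt} and has been used for games~\cite{mkf}. The crude second moment bound is the usual one for single-evaluation estimators~\cite{fkm,bravo}. The expansion of a projected step is also classical~\cite{njls}. The closest antecedent we know of the first device is the barrier argument in proofs of Chung's lemma, which shows that a rescaled sequence eventually falls below a threshold and cannot overshoot it by much afterwards; see~\cite{fabian} and~\cite[Lemma~1]{renlund}. Our version uses the weight $t$ whatever the target rate, and inspects only the maximizing index.

Section~\ref{sec:PF} sets out the model, and Section~\ref{sec:SL} contains the entire proof. Section~\ref{sec:ex}, which the proof does not use, explains the conditions on the perturbations through two examples. Section~\ref{sec:con} gives concluding comments.

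\section{Problem Formulation}\label{sec:PF}
We keep the notation of~\cite{li}. All norms are Euclidean.

\subsection{Problem Statement}
Player $i\in\{1,\ldots,N\}$ selects $x_i\in X_i\subset\R^{m_i}$. Put $d=\sum_i m_i$ and $X=\prod_iX_i$, and write a profile as $x=(x_i,x_{-i})$. When a profile $y$ is played, player $i$ observes only a sample $\widehat f_i(y)=F_i(y;\xi_i)$, whose mean is its cost $f_i(y)$.

\begin{definition}
A profile $x^*\in X$ is a Nash equilibrium if $x_i^*$ minimizes $f_i(\cdot,x_{-i}^*)$ over $X_i$ for every $i$.
\end{definition}

The players experiment at profiles $x\pm h\Delta$, where $x\in X$, $0<h\leq h_0$, and $\Delta=(\delta_1,\ldots,\delta_d)^\top$ is a random perturbation.

\subsection{Assumptions}
\begin{assumption}\label{as:pert}
The $\delta_k$ are independent and bounded, with $\E\delta_k=0$ and $\E\delta_k^{-2}<\infty$.
\end{assumption}

These are standard conditions for simultaneous perturbation~\cite{spall}. They include independent uniform signs, the case for which the computations in~\cite{li} are carried out. The description of the estimator in~\cite{li} mentions weaker moment conditions, but Section~\ref{sec:ex} shows that the rate can fail under those alone.

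Fix a compact convex set $U\supset X$ containing all possible profiles $x\pm h\Delta$. Regularity is required on $U$, since the costs are evaluated there; this is implicit in~\cite{li}.

\begin{assumption}\label{as:reg}
For every player $i$,\\
(a) $X_i$ is nonempty, compact and convex;\\
(b) $f_i(\cdot,x_{-i})$ is convex on $X_i$ for every $x_{-i}\in\prod_{j\neq i}X_j$;\\
(c) $f_i$ is differentiable, with an $L$-Lipschitz gradient, on $U$;\\
(d) the variance of $\widehat f_i(y)$ is bounded over $y\in U$.
\end{assumption}

In~\cite{li}, condition (c) asks for three continuous derivatives, which implies our (c) because $U$ is compact and convex. As $f_i$ is bounded on $U$, condition (d) provides a constant $M$ with
\begin{equation}\label{eq:M}
\E\widehat f_i(y)^2\leq M^2\qquad\text{for all $i$ and all $y\in U$}.
\end{equation}
Let $\phi(x)=(\nabla_{x_i}f_i(x))_{i=1}^N\in\R^d$.

\begin{assumption}\label{as:mono}
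For some $\beta>0$ and all $x,x'\in X$,
\[
\langle\phi(x)-\phi(x'),x-x'\rangle\geq\frac{\beta}{2}\|x-x'\|^2.
\]
\end{assumption}

Such a game has a unique Nash equilibrium $x^*$~\cite{rosen}. Adding the players' first-order conditions gives $\langle\phi(x^*),x-x^*\rangle\geq0$ on $X$. Hence
\begin{equation}\label{eq:drift}
2\langle\phi(x),x-x^*\rangle\geq\beta\|x-x^*\|^2\qquad\text{for all }x\in X.
\end{equation}

\section{Stochastic Learning}\label{sec:SL}
We bound the estimator, recall the update, and then prove the rate.

\subsection{Simultaneous Perturbation}
Fix $x\in X$, a radius $h$ and a batch size $\ell$. If coordinate $k$ belongs to player $i$, the $k$-th coordinate of the estimator $\widehat\phi(x)$ is the average of $\ell$ independent copies of
\begin{equation}\label{eq:SP}
G_k=\frac{\widehat f_i(x+h\Delta)-\widehat f_i(x-h\Delta)}{2h\delta_k}.
\end{equation}
The same $2\ell$ plays serve all coordinates. Each player needs only its own observations and its own coordinates of $\Delta$.

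\begin{lemma}\label{lem:SP}
Under Assumptions~\ref{as:pert} and~\ref{as:reg}, there is a constant $C$ such that, for all $x\in X$, $0<h\leq h_0$ and $\ell\geq1$,
\[
\|\E\widehat\phi(x)-\phi(x)\|^2\leq Ch^2,\qquad
\E\|\widehat\phi(x)\|^2\leq C\Big(1+\frac{1}{\ell h^2}\Big).
\]
\end{lemma}
\begin{proof}
By the mean value theorem, $\E[G_k\mid\Delta]=\langle\nabla f_i(x+\theta h\Delta),\Delta\rangle/\delta_k$ for some $\theta\in[-1,1]$ depending on $\Delta$. Replacing $\theta$ by $0$ changes this by at most $Lh\|\Delta\|^2/|\delta_k|$. The result has mean $\phi_k(x)$, since $\E[\delta_r/\delta_k]=0$ for $r\neq k$. This gives the first of the bounds
\[
|\E G_k-\phi_k(x)|\leq Lh\,\E\frac{\|\Delta\|^2}{|\delta_k|},\qquad
\E G_k^2\leq\frac{M^2}{h^2}\,\E\delta_k^{-2},
\]
and the second follows from~\eqref{eq:M} and $(u-v)^2\leq2u^2+2v^2$. In particular $\E G_k$ is uniformly bounded, because $\phi$ is bounded on $X$. Now use $\E\widehat\phi_k(x)=\E G_k$ and $\E\widehat\phi_k(x)^2\leq(\E G_k)^2+\E G_k^2/\ell$, and sum over $k$.
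\end{proof}

\subsection{Mirror Descent}
The theorem of~\cite{li} concerns mirror descent with the Euclidean regularizer, that is,
\begin{equation}\label{eq:MD}
x^n=\mathcal P_X\big(x^{n-1}-\gamma_n\widehat\phi(x^{n-1})\big),
\end{equation}
where $\mathcal P_X$ is the nearest-point projection onto $X$. Since $X$ is a product, each player projects its own block. We use only the fact that projecting onto $X$ does not increase the distance to a point of $X$.

\subsection{Stochastic Distributed Learning Algorithm}
The algorithm of~\cite{li} starts at any $x^0\in X$. In period $n\geq1$, it forms $\widehat\phi(x^{n-1})$ from fresh samples, with radius $h_n$ and batch size $\ell_n$, and applies~\eqref{eq:MD}.

\begin{theorem}\label{thm:NE}
Let Assumptions~\ref{as:pert}--\ref{as:mono} hold. Take $p\geq0$, $\ell_0,h_0>0$ and $\gamma>1/\beta$, and run the algorithm with
\[
\gamma_n=\gamma/n,\qquad \ell_n=\lceil\ell_0n^p\rceil,\qquad h_n=h_0n^{-(p+1)/4}.
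\]
Put $q=\min\{1,(p+1)/2\}$. Then there is a constant $K$, independent of $x^0$, such that
\[
\E\|x^n-x^*\|^2\leq Kn^{-q}\qquad\text{for every }n\geq1.
\]
Thus the error is $O(n^{-(p+1)/2})$ for $0\leq p\leq1$ and $O(n^{-1})$ for $p>1$.
\end{theorem}
\begin{proof}
Write $\beta\gamma=1+2\varepsilon$, so that $\varepsilon>0$, and let $a_n=\E\|x^n-x^*\|^2$, which is finite since $X$ is compact.

\emph{One period.} Let $\E_t$ denote expectation given the history before period $t\geq1$. Put $x=x^{t-1}$, $z=x-x^*$ and $b=\E_t\widehat\phi(x)-\phi(x)$. Drop the projection in~\eqref{eq:MD} and expand the square. Then apply~\eqref{eq:drift}, the inequality $-2\gamma\langle b,z\rangle\leq\varepsilon\|z\|^2+\gamma^2\|b\|^2/\varepsilon$, and Lemma~\ref{lem:SP}:
\begin{align*}
t\,\E_t\|x^t-x^*\|^2
&\leq t\|z\|^2-2\gamma\langle\phi(x)+b,z\rangle+\frac{\gamma^2}{t}\,\E_t\|\widehat\phi(x)\|^2\\
&\leq(t-1-\varepsilon)\|z\|^2+C\gamma^2\Big(\frac{h_t^2}{\varepsilon}+\frac1t+\frac{1}{t\ell_th_t^2}\Big).
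\end{align*}
Both $h_t^2$ and $1/(t\ell_th_t^2)$ are at most a constant times $t^{-(p+1)/2}$. Taking expectations, with $B=C\gamma^2\big(h_0^2/\varepsilon+1+1/(\ell_0h_0^2)\big)$, we get
\begin{equation}\label{eq:key}
ta_t-(t-1)a_{t-1}\leq Bt^{-q}-\varepsilon a_{t-1}.
\end{equation}

\emph{The worst period.} Given $n$, choose $t\in\{1,\ldots,n\}$ maximizing $ta_t$. For this $t$, the left side of~\eqref{eq:key} is nonnegative, also when $t=1$. So $a_{t-1}\leq Bt^{-q}/\varepsilon$. Using~\eqref{eq:key} once more, and $q\leq1$,
\[
na_n\leq ta_t\leq(t-1)a_{t-1}+Bt^{-q}\leq Kt^{1-q}\leq Kn^{1-q},
\qquad K=B(1+1/\varepsilon).\qedhere
\]
\end{proof}

The parameters can be read off from this argument. The condition $\gamma>1/\beta$ supplies the negative term in~\eqref{eq:key}. The radius $h_t$ balances the squared bias $h_t^2$ against the noise term $1/(t\ell_th_t^2)$. The term $1/t$ is unaffected by batching, which is why the exponent stops at $1$. No initial periods have to be set aside, because the sign of the contraction factor $1-\beta\gamma/t$ never matters.

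\begin{remark}\label{rm:general}
The choice of the worst period requires no regularity of the schedules. For arbitrary deterministic $h_t\in(0,h_0]$ and $\ell_t\geq1$, keeping the three error terms in place of $Bt^{-q}$ gives
\[
a_n\leq\frac{K'}{n}\max_{1\leq t\leq n}\Big(1+th_t^2+\frac{1}{\ell_th_t^2}\Big)
\]
for a constant $K'$. If the costs do have three continuous derivatives, the central difference has bias $O(h^2)$, and $th_t^2$ becomes $th_t^4$. The choice $\ell_n=\lceil\ell_0n^p\rceil$, $h_n=h_0n^{-(p+1)/6}$ then yields $a_n=O(n^{-\min\{1,2(p+1)/3\}})$. For $p=0$ this is the exponent $2/3$ familiar from optimization~\cite{spall,pt}.
\end{remark}

\section{Examples}\label{sec:ex}
The estimator is introduced in~\cite{li} for independent centered $\delta_k$ with $\E\delta_k^2$ and $\E|\delta_k|^{-1}$ finite. Assumption~\ref{as:pert} adds a finite inverse second moment and boundedness. We show that neither addition can simply be deleted, even for analytic costs.

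In both examples $N=d=1$, $X=[-1,1]$, $x^*=0$, and each observation is the cost plus an independent uniform sign. We take $p=\ell_0=h_0=1$, so $\ell_n=n$, $h_n=n^{-1/2}$, and the rate in question is $O(n^{-1})$. The perturbations of period $n$ are denoted by $\Delta_1,\ldots,\Delta_n$, and $c$ denotes a positive constant.

\begin{example}
(Small perturbations). Let $f(x)=x^2/2$, $\beta=2$ and $\gamma=1$. Let $\Delta$ be symmetric with $\Prob(|\Delta|\leq s)=s^{5/4}$ for $0\leq s\leq1$. It is bounded, and $\E|\Delta|^{-1}=5$. With $\xi_j^\pm$ the observation noises, the update is
\[
x^n=\mathcal P_X\big((1-1/n)x^{n-1}-n^{-3/2}S\big),\qquad
S=\sum_{j=1}^nY_j,\quad Y_j=\frac{\xi_j^+-\xi_j^-}{2\Delta_j}.
\]
Thus $|x^n|=1$ whenever $|S|\geq u:=2n^{3/2}$. The $Y_j$ are independent and symmetric, and $\Prob(|Y_j|\geq u)=u^{-5/4}/2$. Condition on their absolute values and on all signs except that of the first largest term. At least one of its two signs gives $|S|\geq\max_j|Y_j|$. Therefore
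\[
a_n\geq\tfrac12\Big(1-\big(1-\tfrac12u^{-5/4}\big)^n\Big)\geq cn^{-7/8}.
\]
\end{example}

\begin{example}
(Large perturbations). Let $f(x)=e^x-x$, $\beta=2/e$ and $\gamma=2$. Let $\Delta$ be symmetric with $\Prob(|\Delta|\geq s)=s^{-3}$ for $s\geq1$. Then $|\Delta|\geq1$ and $\E\Delta^2=3$. In period $n$, for every $x\in X$,
\[
\widehat\phi(x)\geq\frac{1}{en}\sum_{j=1}^n\frac{\sinh(h_n\Delta_j)}{h_n\Delta_j}-1-\sqrt n,
\]
and every summand is positive. If some $|\Delta_j|\geq n^{3/5}$, its summand is at least $\sinh(n^{1/10})/n^{1/10}$. For large $n$ this forces $\widehat\phi(x^{n-1})\geq n$, and hence $x^n=-1$. So, for large $n$,
\[
a_n\geq1-(1-n^{-9/5})^n\geq cn^{-4/5}.
\]
\end{example}

\begin{remark}
Unbounded perturbations are admissible under global regularity. If Assumption~\ref{as:reg}(c) and (d) hold on $\R^d$, boundedness of $\Delta$ can be replaced by $\E\|\Delta\|^4<\infty$. The costs then grow at most quadratically, so $h^2\,\E[G_k^2\mid\Delta]$ is at most a constant times $(1+\|\Delta\|^4)/\delta_k^2$. This is integrable by independence, and the rest of the proof is unchanged.
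\end{remark}

\section{Conclusions}\label{sec:con}
The rates of Li, Sheng, Peng and Wang follow from the mean value theorem, the expansion of one projected step, and the choice of the period that maximizes $ta_t$. The argument covers every $p\geq0$ and every $\gamma>1/\beta$, holds from the first period, and needs only Lipschitz gradients. It applies equally to any estimator that satisfies the two bounds of Lemma~\ref{lem:SP}.

\end{document}
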